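# SHARP GLOBAL STABILITY CONDITIONS FOR TRAFFIC NETWORKS WITH CAPACITY DROP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uncertain discrete-time traffic networks with proportional junctions, arbitrary topology and non-monotone demand functions. The uncongested equilibrium is assumed to have spare supply, and the time step to satisfy a no-overshoot condition. We show that global exponential stability follows from cell-wise sector bounds and a linear feasibility problem with one capacity drop parameter per cell. The demand of a jammed cell may fall below its equilibrium flow. On every topology, it suffices that the drop parameter of each cell does not exceed the share of external inflow in that cell, and this bound is optimal. Under further regularity assumptions, and with this bound imposed only upstream of merges, global exponential stability is equivalent to uniqueness of the equilibrium. This gives an exact test for freeways with ramps and for rings. A four-cell network with a unique equilibrium and a periodic solution shows that the restriction upstream of merges cannot be omitted.

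**Keywords:** discrete-time systems, traffic networks, capacity drop, exponential stability.

## 1. Introduction

This work has three objectives:

- to replace the spectral radius test of Karafyllis and Papageorgiou [1, Theorem 3.1] for Robust Global Exponential Stability (RGES) of traffic networks by a test that exploits the conservation of vehicles;
- to determine how much capacity drop a cell can have, in terms of its share of external inflow, without endangering stability in any network;
- to obtain necessary and sufficient conditions for freeways with ramps, for rings, and for networks whose capacity drop is limited upstream of merges.

The test of [1] (see also the journal version [2]) bounds the deviation of each cell from equilibrium by a non-negative combination of the previous deviations. It requires the resulting matrix $\Gamma$ to have spectral radius less than 1. It allows uncertainty and capacity drop, but it can fail at every load and on every trapping box for a globally stable network (Example 3.5).

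Much more is known when demand functions are monotone. Gomes et al. [3] analyzed the Cell Transmission Model of a freeway. Lovisari, Como, Rantzer and Savla [4] proved global stability of free flow for monotone continuous-time networks by an $\ell_1$ contraction principle; see also [5]. Capacity drop destroys the monotonicity on which these results rest. With capacity drop, Zhang and Ioannou [8] studied the equilibria of a road section with a downstream bottleneck, while [6,7] achieve RGES of freeways and acyclic networks by feedback control of the inflows. Here the inflows are constant and uncontrolled.

Our main result is Theorem 3.1. It needs spare supply at the equilibrium, a no-overshoot condition and sector bounds on a trapping box, and it reduces stability to linear inequalities. Combined with an iteration on boxes, it applies whenever the test of [1] does, with two exceptions that we do not treat: an equilibrium without spare supply, and a demand function with slope greater than 1 at the equilibrium (Proposition 3.4). The resulting topology-independent bound on the capacity drop is optimal (Example 3.6).

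Theorem 4.1 shows that RGES holds if and only if there is no second equilibrium. It assumes continuous demands with independent uncertainties, a monotone cell update, an equilibrium on the rising branch of each demand, and a bound on the drop upstream of merges. It covers the freeways with on-ramps and off-ramps that [1] proposes for future study. We also obtain the exact stability regions for both traffic examples of [1]. If a steep drop occurs upstream of a merge, our conditions are only sufficient, and uniqueness of the equilibrium no longer decides stability (Example 4.4).

Several tools are borrowed. Sums of positive parts of deviations serve as Lyapunov functions in [6], and the use of conservation is in the spirit of [4]. Separable Lyapunov functions certified by linear programming are reported in [9] for first-in first-out junctions. The passage from summability to exponential decay goes back to Datko [10], and the refinement of trapping boxes follows an idea of [1, Section 4]. The new ingredients are a decomposition of the junction flows according to the cause of blocking, and a second weight for vehicles in the jam zone of a cell.

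**Notation.**

* $\Re_+:=[0,+\infty)$ and $[r]_+:=\max(0,r)$. The Euclidean norm is $|x|$, and vector inequalities are componentwise.
* $P'$ is the transpose and $\rho(P)$ the spectral radius of $P$. The vector of ones is $1_n$.
* A box is a product of compact intervals, possibly degenerate.

## 2. Stability Criteria for Discrete-Time Systems

Let $S\subset\Re^n$ be a box and $D\subset\Re^l$ a non-empty compact set. We work with

$$x^+=F(d,x),\qquad x\in S,\ d\in D, \tag{2.1}$$

where $F:D\times S\to S$ and $F(d,x^*)=x^*$ for all $d\in D$. Solutions correspond to arbitrary sequences $d(t)\in D$.

**Definition 2.1:** *A set $A\subseteq S$ is a trapping region if there is an integer $m\ge0$ such that every solution satisfies $x(t)\in A$ for $t\ge m$. The point $x^*$ is RGES if there are $M,\sigma>0$ such that every solution satisfies $|x(t)-x^*|\le Me^{-\sigma t}|x(0)-x^*|$ for $t\ge0$.*

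Every trapping region contains $x^*$. In the absence of disturbances we write GES.

**Lemma 2.2:** *Let $A$ be a trapping region and let $C,L>1$. Suppose that $|F(d,x)-x^*|\le L|x-x^*|$ on $D\times S$, and that $\sum_{t\ge0}|x(t)-x^*|\le C|x(0)-x^*|$ for every solution that stays in $A$ for all $t\ge0$. Then $x^*$ is RGES.*

**Proof:** Put $\Sigma(t):=\sum_{k\ge t}|x(k)-x^*|$. For $t\ge m$ we have $\Sigma(t)\le C|x(t)-x^*|$, hence $\Sigma(t+1)\le(1-1/C)\Sigma(t)$. Thus $|x(t)-x^*|\le C(1-1/C)^{t-m}L^m|x(0)-x^*|$. The same bound holds for $t<m$. $\lhd$

**Lemma 2.3:** *Let the box $A_0$ be a trapping region, and let $A_{k+1}$ be the smallest box containing $A_k\cap F(D\times A_k)$. Then every $A_k$ is a trapping region. If a non-negative matrix $\Gamma=\{\gamma_{i,j}\}$ with $\rho(\Gamma)<1$ satisfies*

$$|F_i(d,x)-x_i^*|\le\sum_j\gamma_{i,j}|x_j-x_j^*|\quad\text{on }D\times A_0,\ i=1,\dots,n, \tag{2.2}$$

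*then the boxes $A_k$ shrink to $x^*$.*

**Proof:** A solution that lies in $A_k$ for $t\ge m$ lies in $A_{k+1}$ for $t\ge m+1$. The vectors $r^k$ with $r_i^k:=\max_{x\in A_k}|x_i-x_i^*|$ satisfy $r^{k+1}\le\Gamma r^k$, so they tend to zero. $\lhd$

## 3. Global Stability for Networks of Arbitrary Topology

The network has $n$ cells. Cell $i$ contains $x_i\in[0,a_i]$ vehicles, and $S:=\prod_i[0,a_i]$. Its data are:

- a demand function $f_i:D\times[0,a_i]\to\Re_+$ with $f_i(d,\xi)\le\xi$;
- a non-increasing, 1-Lipschitz supply function $g_i:[0,a_i]\to\Re_+$ with $g_i(a_i)=0$;
- an attempted external inflow $v_i\ge0$;
- turning rates $p_{i,j}\ge0$ with $p_{i,i}=0$, and an exit rate $Q_i:=1-\sum_jp_{i,j}\ge0$.

If $p_{i,j}>0$, then $i$ is a predecessor of $j$ and $j$ is a successor of $i$. A *merge* is a cell with at least two predecessors; an external inflow does not count as a predecessor.

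The attempted inflow of cell $j$ and its admitted fraction are

$$w_j:=v_j+\sum_ip_{i,j}f_i(d,x_i),\qquad s_j:=\min\big(1,g_j(x_j)/w_j\big), \tag{3.1}$$

with $s_j:=1$ if $w_j=0$. The dynamics are

$$x_i^+=F_i(d,x):=x_i-q_i+\min(g_i(x_i),w_i),\qquad q_i:=\Big(Q_i+\sum_jp_{i,j}s_j\Big)f_i(d,x_i). \tag{3.2}$$

For $g_i(\xi)=a_i-\xi$ this is model (3.11) of [1]. We assume the existence of an uncongested equilibrium.

**(H1)** *The matrix $P=\{p_{i,j}\}$ satisfies $\det(I-P)\ne0$. There are $x^*\in S$, $f_i^*>0$ and $L\ge0$ such that, for all $i,d,\xi$,*

$$f_i^*=v_i+\sum_kp_{k,i}f_k^*<g_i(x_i^*),\qquad|f_i(d,\xi)-f_i^*|\le L|\xi-x_i^*|.$$

By the Perron–Frobenius theorem, $\rho(P)<1$. Define

$$\bar x_i:=\max\{\xi:g_i(\xi)\ge f_i^*\},\quad z_i(\xi):=[f_i^*-g_i(\xi)]_+,\quad R_{i,k}:=\frac{p_{k,i}f_k^*}{f_i^*},\quad\nu_i:=\frac{v_i}{f_i^*}. \tag{3.3}$$

We call $(\bar x_i,a_i]$ the *jam zone*. There the supply falls short of the equilibrium flow by $z_i>0$. The numbers $R_{i,k}$ and $\nu_i$ are the shares of cell $k$ and of the external inflow in $f_i^*$, so $\sum_kR_{i,k}=1-\nu_i$. Note that $x_i^*<\bar x_i<a_i$ and

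$$\xi+g_i(\xi)-f_i^*\le\bar x_i\ \text{ for }\xi\le\bar x_i,\qquad z_i(\xi)\le\xi-\bar x_i\ \text{ for }\xi\ge\bar x_i. \tag{3.4}$$

The next assumption restricts the time step. It concerns a box $A=\prod_i[b_i,c_i]$ containing $x^*$. Let

$$\Phi_i(d,\xi,w):=\xi-f_i(d,\xi)+\min(g_i(\xi),w)$$

be the update of a cell whose outflow is not blocked, and let $w_i^A:=\sup_{D\times A}w_i$.

**(H2)** *For all $i$ and $d$,*

$$\begin{aligned}&\Phi_i(d,\xi,f_i^*)\ge x_i^*&&\text{for }\xi\in[x_i^*,c_i],\\&\Phi_i(d,\xi,f_i^*)\le x_i^*\ \text{ and }\ \Phi_i(d,\xi,w_i^A)\le\bar x_i&&\text{for }\xi\in[b_i,x_i^*].\end{aligned} \tag{3.5}$$

Thus, in a single step, a cell neither jumps across its equilibrium under nominal inflow nor jumps from below its equilibrium into the jam zone. A convenient sufficient condition, of Courant–Friedrichs–Lewy type, is the following.

**(H2′)** *For all $i$ and $d$, the map $\xi\mapsto\Phi_i(d,\xi,w_i^S)$ is non-decreasing on $[0,a_i]$.*

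Under (H2′), $\Phi_i(d,\cdot,w)$ is non-decreasing for every $w\le w_i^S$, because $\min(g_i,w)-\min(g_i,w_i^S)$ is non-decreasing. Comparison with $\xi=x_i^*$ and (3.4) then give (H2) on every box containing $x^*$.

Assumption (H2′) holds, for instance, if there is a critical density below which $\xi-f_i(d,\xi)$ is non-decreasing and $\min(g_i,w_i^S)$ is constant, and above which $f_i(d,\cdot)$ is non-increasing. It places no limit on the capacity drop.

**Theorem 3.1:** *Consider system (3.2) under (H1). Let $A=\prod_i[b_i,c_i]$ be a trapping region on which (H2) holds. Suppose that there are $\kappa\in(0,1]$ and $\theta_i\in[0,1]$ such that, for all $i$ and $d$,*

$$\begin{aligned}f_i(d,\xi)-f_i^*&\le\kappa(\xi-x_i^*)&&\text{for }\xi\in[b_i,x_i^*],\\f_i(d,\xi)-f_i^*&\ge\kappa(\xi-x_i^*)-\theta_iz_i(\xi)&&\text{for }\xi\in[x_i^*,c_i].\end{aligned} \tag{3.6}$$

*Suppose also that there are weights $0<\alpha_i\le\beta_i$ such that, for all $i$,*

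$$\sum_kR_{i,k}\beta_k\le(1-\theta_i)\beta_i, \tag{3.7}$$

$$\sum_jp_{i,j}\max\Big(\alpha_i,\ \alpha_j,\ R_{j,i}\alpha_i+\sum_{k\ne i}R_{j,k}\beta_k\Big)\le\alpha_i. \tag{3.8}$$

*Then $x^*$ is RGES.*

**Remark 3.2:**

- **(a)** The choice $A=S$ is allowed. The demand functions need not be monotone or continuous.
- **(b)** The parameter $\theta_i$ bounds the shortfall of demand per unit shortfall of supply in the jam zone. It is the only information on the shape of $f_i$ that enters (3.7), (3.8). With one auxiliary variable per edge, these inequalities form a linear feasibility problem.
- **(c)** Suppose that $f_i$ is continuous and that $(f_i(d,\xi)-f_i^*)/(\xi-x_i^*)$ has a positive lower bound near $x_i^*$. By compactness, (3.6) then holds for some $\kappa$ as soon as $f_i<f_i^*$ on $[b_i,x_i^*)$ and $f_i+\theta_iz_i>f_i^*$ on $(x_i^*,c_i]$.

**Proof of Theorem 3.1:** For $(d,x)\in D\times A$ write

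$$y_i:=x_i-x_i^*,\quad e_i:=f_i(d,x_i)-f_i^*,\quad z_i:=z_i(x_i),\quad m_i:=\bar x_i-x_i^*,\quad\phi_i:=s_iw_i.$$

*Step 1: Decomposition of the flows.* Put $u_{i,j}:=s_jp_{i,j}[e_i]_+$. Then

$$\phi_j\le s_jf_j^*+\sum_iu_{i,j}. \tag{3.9}$$

If $s_j<1$, then $\phi_j=g_j(x_j)\ge f_j^*-z_j$. Hence $(1-s_j)f_j^*\le z_j+\sum_iu_{i,j}$, which is also true when $s_j=1$. We can therefore write

$$(1-s_j)f_j^*=B_j+\tau_j\sum_iu_{i,j},\qquad0\le B_j\le z_j,\quad\tau_j\in[0,1]. \tag{3.10}$$

The first term is blocking caused by a jam in cell $j$. The second is blocking caused by excess demand upstream. Define

$$U_j:=(1-\tau_j)\sum_iu_{i,j},\qquad H_i:=\sum_jR_{j,i}\Big(B_j+\tau_j\sum_{k\ne i}u_{k,j}\Big),$$

$$E_i:=Q_ie_i+\sum_j\big(s_jp_{i,j}e_i-\tau_jR_{j,i}u_{i,j}\big).$$

The flow from $i$ to $j$ equals $p_{i,j}f_i^*+s_jp_{i,j}e_i-R_{j,i}(1-s_j)f_j^*$. So (3.9) and (3.10) give

$$\phi_i\le f_i^*+U_i,\qquad q_i=f_i^*+E_i-H_i. \tag{3.11}$$

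Moreover, $U_i,H_i\ge0$, the number $E_i$ lies between $0$ and $e_i$, and

$$[E_i]_+=Q_i[e_i]_++\sum_j(1-\tau_jR_{j,i})u_{i,j}. \tag{3.12}$$

*Step 2: An inequality for one cell.* We omit the index $i$. For any $0<\alpha\le\beta$ let $W(y):=\alpha[y]_++(\beta-\alpha)[y-m]_+$. We claim that

$$W(y^+)-W(y)\le\alpha\big(U-[E]_+\big)+\beta\big(H-z+(1-\kappa)\theta z\big). \tag{3.13}$$

Put $\eta:=y+\phi-f^*$, so that $\eta\le y+U$ and $y^+=\eta-E+H$. Since $W(y^+)\le W(\eta-E)+\beta H$, it remains to estimate $W(\eta-E)$.

If $y<0$, then $z=0$, and (3.5), (3.6) give $y\le e\le E\le0$. Therefore $\eta-E\le U$. Also $\eta-E\le\eta-e=\Phi(d,x,w)-x^*\le m$ by (3.5). Hence $W(\eta-E)\le\alpha U$.

If $0\le y\le m$, then $z=0$ and $0\le E\le e\le y$. By (3.4), $\eta\le m$. Hence

$$W(\eta-E)+\alpha E=\alpha\max(\eta,E)\le W(y)+\alpha U.$$

If $y>m$, then $\phi\le f^*-z$, so $\eta\le y-z$. By (3.4), $y-z\ge m$. By (3.5), $e\le y-z$, and by (3.6), $-e\le\theta z-\kappa y\le(1-\kappa)\theta z$. Thus $-(1-\kappa)\theta z\le E\le y-z$. The slope of $W$ on $\Re_+$ lies between $\alpha$ and $\beta$, so

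$$W(\eta-E)+\alpha[E]_+\le W(y-z)+\beta(1-\kappa)\theta z=W(y)-\beta z+\beta(1-\kappa)\theta z.$$

This proves (3.13). In all three cases we also have $[E]_++z\le[y]_+$.

*Step 3: Summation over the network.* For arbitrary weights, the definitions and (3.12) yield

$$\sum_i\Big(\alpha_i(U_i-[E_i]_+)+\beta_iH_i\Big)=\sum_jB_j\sum_kR_{j,k}\beta_k+\sum_{i,j}u_{i,j}(\omega_{i,j}-\alpha_i)-\sum_i\alpha_iQ_i[e_i]_+, \tag{3.14}$$

where

$$\omega_{i,j}:=(1-\tau_j)\alpha_j+\tau_j\Big(R_{j,i}\alpha_i+\sum_{k\ne i}R_{j,k}\beta_k\Big).$$

Take the weights of the theorem, and let $\pi_{i,j}$ be the maximum in (3.8). Since $\pi_{i,j}\ge\max(\alpha_i,\omega_{i,j})$ and $0\le u_{i,j}\le p_{i,j}[e_i]_+$, we get

$$\sum_ju_{i,j}(\omega_{i,j}-\alpha_i)\le[e_i]_+\sum_jp_{i,j}(\pi_{i,j}-\alpha_i)\le\alpha_iQ_i[e_i]_+.$$

By (3.7) and $B_j\le z_j$, the right side of (3.14) is therefore at most $\sum_j(1-\theta_j)\beta_jz_j$. Let $W_i$ be the function of Step 2 with weights $\alpha_i,\beta_i$, and let $V(x):=\sum_iW_i(y_i)$. Then (3.13) gives

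$$V(x^+)\le V(x)-\kappa\sum_i\beta_i\theta_iz_i. \tag{3.15}$$

From now on we consider solutions that stay in $A$. We call a non-negative quantity *summable* if its sum over $t\ge0$ is at most $C|y(0)|$, with $C$ independent of the solution. By (3.15), each $\theta_iz_i$ is summable.

*Step 4: Each $[y_i]_+$ is summable.* With all weights equal to 1 we have $\omega_{i,j}\le1$, and (3.14) gives

$$\sum_i\big(U_i-[E_i]_++H_i-z_i\big)\le-\sum_iQ_i[e_i]_+.$$

Let $K$ be any set of cells. Sum (3.13) with $\alpha=\beta=1$ over $i\notin K$. Using the last inequality, together with $H_j\ge0$ and $[E_j]_++z_j\le[y_j]_+$ for $j\in K$, we obtain

$$\sum_{i\notin K}\big([y_i^+]_+-[y_i]_+\big)+\sum_iQ_i[e_i]_++\sum_{j\in K}U_j\le\sum_{j\in K}[y_j]_++\sum_i\theta_iz_i. \tag{3.16}$$

Now let $K$ be the set of all $j$ for which $[y_j]_+$ is summable. Summing (3.16) over time shows that every $Q_i[e_i]_+$ is summable, and that $h_j:=U_j+[y_j]_+$ is summable for $j\in K$.

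Let $\varepsilon:=\min_j(g_j(x_j^*)-f_j^*)>0$. If $s_j<1$, then $U_j\ge g_j(x_j)-f_j^*\ge\varepsilon-[y_j]_+$, so $h_j\ge\varepsilon$. If $s_j=1$, then (3.10) gives $U_j=\sum_ip_{i,j}[e_i]_+$. In both cases

$$1-s_j\le h_j/\varepsilon,\qquad p_{i,j}[e_i]_+\le(1+a_i/\varepsilon)h_j. \tag{3.17}$$

Suppose that some cell is not in $K$. Since $\rho(P)<1$, the principal submatrix of $P$ on the complement of $K$ is not stochastic. Hence some $i\notin K$ has $Q_i>0$ or a successor in $K$. In either case $[e_i]_+$ is summable. By (3.6), $\kappa[y_i]_+\le[e_i]_++\theta_iz_i$, so $i\in K$, a contradiction.

Thus $K$ contains all cells. Consequently $[y_i]_+$, $[e_i]_+$ and, by (3.17), $1-s_i$ are summable for all $i$.

*Step 5: Conclusion.* Equation (3.2) can be written as

$$y^+=y-(I-P')e+\zeta,\qquad\zeta_i:=\sum_jp_{i,j}(1-s_j)f_i(d,x_i)-(1-s_i)w_i. \tag{3.18}$$

Demands are bounded, so $|\zeta|$ is summable. With $\ell:=(I-P)^{-1}1_n\ge0$ we get

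$$\sum_i[-e_i]_+=\sum_i[e_i]_++\ell'(y^+-y)-\ell'\zeta.$$

Sum this identity over a finite time interval. The terminal term satisfies $\ell'y(t)\le\sum_i\ell_i[y_i(t)]_+\le C|y(0)|$ by Step 4. Hence each $[-e_i]_+$ is summable. By (3.6), $\kappa[-y_i]_+\le[-e_i]_+$, and so $|y|$ is summable.

Finally, (H1) implies that all $s_j$ equal 1 in a neighborhood of $x^*$ that is independent of $d$. There $\zeta=0$, and (3.18) bounds $|y^+|$ by a multiple of $|y|$. Outside this neighborhood such a bound holds because $S$ is bounded. Lemma 2.2 completes the proof. $\lhd$

In several cases the weights can be written down explicitly.

**Corollary 3.3:** *Assume (H1), and assume (H2) and (3.6) on a trapping box. Then $x^*$ is RGES in each of the following cases.*

*(i) The topology is arbitrary, and $\theta_i\le\nu_i$ for all $i$.*

*(ii) There is no merge, all $\theta_i<1$, and $\rho\big(\mathrm{diag}((1-\theta_i)^{-1})R\big)<1$. The last condition is automatic for acyclic networks.*

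*(iii) The network is acyclic, every cell has at most one successor, and $\theta_i\le\nu_i+\sum_kR_{i,k}Q_k$ for all $i$.*

**Proof:** For (i), take $\alpha=\beta=1_n$.

For (ii), take $\alpha=1_n$ and $\beta=\big(I-\mathrm{diag}((1-\theta_i)^{-1})R\big)^{-1}1_n$. The sum over $k\ne i$ in (3.8) vanishes whenever $p_{i,j}>0$.

For (iii), take $\alpha=\beta$, with $\beta_i=1$ if $i$ has no successor and $\beta_i=p_{i,j}\beta_j$ if $j$ is its successor. The maximum in (3.8) is then $\beta_j$, so (3.8) holds. Inequality (3.7) reads $\sum_kR_{i,k}(1-Q_k)\le1-\theta_i$, which is the hypothesis. $\lhd$

Theorem 3.1 of [1] constructs a matrix $\Gamma$ that satisfies (2.2) on a trapping box, and requires $\rho(\Gamma)<1$. The next result compares our theorem with every test of this form.

**Proposition 3.4:** *Assume (H1), and assume $|f_i(d,\xi)-f_i^*|\le|\xi-x_i^*|$ for all $i,d$ and all $\xi$ in a neighborhood of $x_i^*$. Suppose that (2.2) holds on a trapping box $A_0$ with a non-negative matrix $\Gamma$ and $\rho(\Gamma)<1$. Then, for large $k$, the hypotheses of Theorem 3.1 hold on the box $A_k$ of Lemma 2.3, with $\theta_i=0$ and $\alpha=\beta=1_n$.*

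**Proof:** By Lemma 2.3, the boxes $A_k$ shrink to $x^*$, so for large $k$ all $s_j$ equal 1 on $D\times A_k$. Apply (2.2) to points of $A_k$ that differ from $x^*$ only in coordinate $i$. This gives $|y_i-e_i|\le\gamma_{i,i}|y_i|$, where $\gamma_{i,i}\le\rho(\Gamma)<1$. Hence $1-\gamma_{i,i}\le e_i/y_i\le1$ for $y_i\neq0$, which gives (3.6) and the first two inequalities in (3.5). The third holds for large $k$, since its left side tends uniformly to $x_i^*<\bar x_i$. $\lhd$

**Example 3.5:** As in [1, Example 3.3], let all cells have $a_i=10$, $g_i(\xi)=10-\xi$ and

$$f(\xi)=\min(0.55\xi,\ 3.25-0.1\xi).$$

In both networks below we consider inflows with all $f_i^*<2.75$, so that $x_i^*<5$ lies on the rising branch. Then $w_i^S<5$, and (H1), (H2′) hold. We have $f(\bar x_i)=2.25+0.1f_i^*$.

If all $f_i^*<2.5$, then (3.6) holds on $S$ with $\theta_i=0.1$. This includes the range $f_i^*>2.25$, in which the demand of a full cell is below the equilibrium flow. If some $f_i^*\ge2.5$, then $f(\xi)=f_i^*$ for some $\xi\in(5,\bar x_i]$, and replacing $x_i^*$ by $\xi$ gives a second equilibrium.

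(a) The network of [1, Example 3.3] has $p_{1,2}=p_{2,3}=p_{3,1}=0.2$, $p_{2,5}=p_{3,4}=0.1$, $v_1=v_2=v_3=v$ and $v_4=v_5=\tilde v$. Its equilibrium flows are $1.25v$ and $\tilde v+v/8$. The weights $\alpha=1_5$, $\beta=(1,1,1,2,2)'$ satisfy (3.7), (3.8). Hence $x^*$ is GES if and only if

$$v<2\quad\text{and}\quad\tilde v+v/8<2.5.$$

The point certified in [1] is $v=\tilde v=0.4$.

(b) Take three cells with $v_i=v$ and $p_{i,j}=0.45$ for all $i\ne j$. Then $f_i^*=10v$ and $\nu_i=0.1$. By Corollary 3.3(i), $x^*$ is GES if and only if $v<0.25$.

On any trapping box, formulas (3.16), (3.17), (3.19), (3.20) of [1] give $\gamma_{i,i}\ge0.45$ and $\gamma_{i,j}\ge0.55(0.45+0.45^2)$ for $i\ne j$. All row sums of $\Gamma$ exceed $1.16$, so the test of [1] fails for every such $v$. $\lhd$

**Example 3.6:** We show that the bound $\nu_i$ in Corollary 3.3(i) cannot be increased, even for acyclic networks with $g_i(\xi)=a-\xi$. Fix $0\le\nu<\theta<1$. Choose $Q\in(0,1)$ with $Q^2\theta>\nu$, and put

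$$\varphi:=1-\theta Q(1-Q)\in(Q,1).$$

For $N>0$ consider four cells with $v_1=N+1-\nu$, $v_2=\nu$, $v_3=v_4=0$ and

$$p_{1,2}=(1-\nu)/v_1,\quad p_{1,3}=N/v_1,\quad p_{2,4}=1-Q,\quad p_{3,4}=1.$$

Then $f^*=(v_1,1,N,N+1-Q)'$ and $\nu_2=\nu$.

By the intermediate value theorem, there is $u\in(1,1+1/N)$ such that

$$Nu+(1-\nu)u\sigma=v_1,\qquad\text{where }\sigma:=\frac{Q}{\nu+(1-\nu)u}.$$

Define $\varsigma\in(0,1)$ by $(Q+(1-Q)\varsigma)\varphi=Q$, and let $C:=Nu+(1-Q)\varsigma\varphi$. Then $C=v_1+\nu\sigma-Q\varphi$, so

$$C-f_4^*=Q^2\theta(1-Q)-\nu(1-\sigma)\to(Q^2\theta-\nu)(1-Q)>0\quad\text{as }N\to\infty.$$

Fix $N$ with $C>f_4^*$, take $\Lambda>\max(uv_1,Nu/\varsigma)$, and set

$$f_1(\xi)=f_3(\xi)=\min(\xi,\Lambda),\quad f_4(\xi)=\min(\xi,C),\quad f_2(\xi)=\min\big(\xi,\ 1+\theta(1-Q)^2-\theta z_2(\xi)\big).$$

For large $a$, assumptions (H1), (H2′) hold with $x^*=f^*$, and (3.6) holds on $S$ with $\theta_2=\theta$ and $\theta_1=\theta_3=\theta_4=0$. However,

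$$x=(uv_1,\ a-Q,\ Nu/\varsigma,\ a-C)'$$

is a second equilibrium. Indeed, at this point $f_2=\varphi$, $s_1=s_3=1$, $s_2=\sigma$ and $s_4=\varsigma$. The inflow and the outflow both equal $v_1$, $Q$, $Nu$ and $C$ in cells 1, 2, 3 and 4, respectively. $\lhd$

## 4. Exact Results for Freeways, Rings and Related Networks

In this section we add the following assumption.

**(H3)** *Each $f_i$ is continuous. There is $\kappa_0>0$ such that $(f_i(d,\xi)-f_i^*)(\xi-x_i^*)\ge\kappa_0(\xi-x_i^*)^2$ for all $i,d$ and all $\xi$ in a neighborhood of $x_i^*$. For any $d^1,\dots,d^n\in D$ there is $d\in D$ with $f_i(d,\cdot)=f_i(d^i,\cdot)$ for all $i$.*

The last requirement says that the uncertainties of different cells are independent. It holds trivially without disturbances. Under (H3) the map $F$ is continuous, also where $w_j=0$, because every flow into $j$ is bounded by $w_j$.

Let $T$ be the set of cells from which no merge can be reached by a path with at least one edge. For a freeway or a ring with on-ramps and off-ramps, $T$ contains all cells.

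Every successor of a cell $i\in T$ lies in $T$ and has $i$ as its only predecessor. If $i\in T$ is not on a cycle, then $i$ and its descendants form a tree. If $i$ is on a cycle, then this cycle and the trees leaving it have no edge to or from the rest of the network.

For $i\in T$, the outflow $q_i(d,x)$ depends only on $f_i(d,x_i)$ and on the states of the successors of $i$. We may therefore define a map $G$ of $\prod_{i\in T}[0,a_i]$ into itself by

$$G_i(x):=\max_{d\in D}\Big(x_i-q_i(d,x)+\min(g_i(x_i),w_i^S)\Big). \tag{4.1}$$

We show below that the iterates of $G$, started at $(a_i)_{i\in T}$, decrease to a limit $\hat x$.

**Theorem 4.1:** *Consider system (3.2) under (H1), (H2′), (H3). Suppose that every cell $i\notin T$ satisfies*

$$f_i(d,\xi)\ge f_i(d,\bar x_i)-\nu_iz_i(\xi)\quad\text{for all }d\in D,\ \xi\in[\bar x_i,a_i]. \tag{4.2}$$

*Then the following statements are equivalent.*

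*(a) $x^*$ is RGES.*

*(b) For every $d\in D$, the only fixed point of $F(d,\cdot)$ is $x^*$.*

*(c) $\hat x_i\le\bar x_i$ for all $i\in T$, and*

$$(f_i(d,\xi)-f_i^*)(\xi-x_i^*)>0\quad\text{for all }i,\ d\in D,\ \xi\in[0,\bar x_i]\setminus\{x_i^*\}. \tag{4.3}$$

*If $T$ contains no cycle, then the condition on $\hat x$ in (c) can be replaced by*

$$f_i(d,\xi)>g_i(\xi)\quad\text{for all }i\in T,\ d\in D,\ \xi\in[\bar x_i,a_i]. \tag{4.4}$$

**Remark 4.2:**

- **(a)** No bound is imposed on the capacity drop of the cells in $T$. For a freeway of any length with ramps, (4.3) and (4.4) are necessary and sufficient.
- **(b)** Cycles need the iteration (4.1). On a homogeneous ring with turning rate $p\in(0,1)$, a uniform state with $0<f(\xi)<f^*$ and $g(\xi)=f(\xi)\big(1-p+pf(\xi)/f^*\big)$ is an equilibrium, although $f(\xi)>g(\xi)$.

**Proof of Theorem 4.1:** For $i\in T$ we have $q_i=\psi(f_i(d,x_i))$, where

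$$\psi(r):=Q_ir+\sum_{j:\,p_{i,j}>0}p_{i,j}r\min\Big(1,\frac{g_j(x_j)}{v_j+p_{i,j}r}\Big),\qquad\psi(0):=0.$$

Both $\psi(r)$ and $r-\psi(r)$ are non-decreasing in $r$, and $\psi$ is non-increasing in each $x_j$. If $x_j\le\bar x_j$, then the $j$-th term equals $p_{i,j}r$ for $r\le f_i^*$. This gives the following property.

**(P):** If $i\in T$ and every successor $j$ of $i$ has $s_j=1$ or $x_j\le\bar x_j$, then $q_i\ge\min(f_i(d,x_i),f_i^*)$.

For $w\le w_i^S$, the function $\xi-\psi(f_i(d,\xi))+\min(g_i(\xi),w)$ is non-decreasing in $\xi$. To see this, compare two values $\xi<\xi'$. If $f_i(d,\xi')\le f_i(d,\xi)$, use the monotonicity of $\psi$ and of $\xi+\min(g_i(\xi),w)$. Otherwise write the function as $\Phi_i+f_i-\psi(f_i)$ and use (H2′).

Consequently, $F_i$ is non-decreasing in $x_i$ for $i\in T$, and $G$ is order preserving. The iterates of $G$ decrease to a fixed point $\hat x$. Since $F_i\le G_i$, the $t$-th iterate bounds $(x_i(t))_{i\in T}$ from above along every solution.

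*(c) implies (a).* By (4.3) and compactness, there is a small $\epsilon>0$ such that $f_i>f_i^*$ on $D\times(x_i^*,\bar x_i+\epsilon]$ for all $i$. The box with sides $[0,\bar x_i+\epsilon]$ for $i\in T$ and $[0,a_i]$ for $i\notin T$ is a trapping region. By (4.2), (4.3) and Remark 3.2(c), inequalities (3.6) hold on it with $\theta_i=\nu_i$. Corollary 3.3(i) gives (a).

*(a) implies (b)* by Definition 2.1.

*(b) implies (c).* If $f_i(d,\xi)=f_i^*$ with $\xi\le\bar x_i$, then replacing $x_i^*$ by $\xi$ gives a fixed point. Hence (b), continuity and (H3) imply (4.3). The rest of the proof has two steps.

*Step 1: Proof of (4.4).* Suppose that $f_j(d,\xi)\le g_j(\xi)$ for some $j\in T$, $d\in D$ and $\xi\ge\bar x_j$. Fix this $d$. Let $\tilde F$ be the map $F(d,\cdot)$ with its $j$-th component replaced by $\max(\xi,F_j)$.

By (b), a fixed point $x$ of $\tilde F$ cannot be a fixed point of $F(d,\cdot)$. So it has $x_j=\xi$ and $\min(g_j(\xi),w_j)<q_j\le f_j(d,\xi)\le g_j(\xi)$. Therefore

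$$s_j=1,\qquad w_j<f_j(d,\xi)\le f_j^*. \tag{4.5}$$

Suppose first that $j$ is not on a cycle. Brouwer's theorem gives a fixed point $x\in S$ of $\tilde F$. We redefine $x$ on the tree rooted at $j$, starting from the root: at each cell $k$, choose $x_k\in[0,x_k^*]$ with $f_k(d,x_k)=w_k$. This is possible because, inductively, $w_k\le f_k^*$.

All cells of the tree then have $s_k=1$ and are balanced. The other cells depend on the tree only through $s_j$, which is unchanged. We obtain a fixed point of $F(d,\cdot)$ with $f_j(d,x_j)<f_j^*$, contradicting (b).

Suppose now that $j$ lies on a cycle $\mathcal C$. Among all pairs $(j,\xi)$ with $j\in\mathcal C$, $\xi\ge\bar x_j$ and $f_j(d,\xi)\le g_j(\xi)$, choose one that minimizes $\varrho:=f_j(d,\xi)/f_j^*\le1$. Define $\tilde F$ with this pair.

Let $X$ be the set of $x\in S$ with $x_k\le\bar x_k$ for all descendants $k\notin\mathcal C$ of the cycle. For such $k$ and $x\in X$, raising $x_k$ to $\bar x_k$ does not decrease $F_k$. After this change the inflow is at most $f_k^*$, and the outflow is at least $f_k^*$ by (P) and (4.3). Thus $\tilde F$ maps $X$ into itself and has a fixed point $x\in X$.

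Call $k\in\mathcal C$ *starved* if $s_k=1$ and $w_k<\varrho f_k^*$. By (4.5), cell $j$ is starved. Let $i$ be the predecessor of a starved cell $k$. From

$$v_k+p_{i,k}f_i(d,x_i)<\varrho\,(v_k+p_{i,k}f_i^*)$$

we get $f_i(d,x_i)<\varrho f_i^*$. In particular $i\ne j$, so cell $i$ is balanced. By (P), $\min(g_i(x_i),w_i)=q_i=f_i(d,x_i)$.

The equality $g_i(x_i)=f_i(d,x_i)$ would give $x_i>\bar x_i$ and contradict the minimality of $\varrho$. Hence $w_i=f_i(d,x_i)<g_i(x_i)$, and $i$ is starved. Going backwards around the cycle, we eventually reach $i=j$, a contradiction. This proves (4.4).

*Step 2: Proof that $\hat x_i\le\bar x_i$.* By (H3), a single $d$ attains all the maxima in $G(\hat x)=\hat x$. Thus

$$q_i(d,\hat x)=\min(g_i(\hat x_i),w_i^S)\quad\text{for }i\in T. \tag{4.6}$$

For successors $j$ of cells in $T$, evaluate $s_j$ at $(d,\hat x)$.

If every successor $j$ of $i\in T$ has $s_j=1$ or $\hat x_j\le\bar x_j$, then $\hat x_i\le\bar x_i$. Otherwise (P) and (4.6) would give $\min(f_i(d,\hat x_i),f_i^*)\le g_i(\hat x_i)<f_i^*$, contrary to (4.4).

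Induction from the leaves now gives $\hat x_i\le\bar x_i$ for all $i\in T$ that are not on a cycle. This induction uses (4.4) but not (b), so together with Step 1 it proves the last assertion of the theorem.

Let $\mathcal C\subseteq T$ be a cycle. If $s_j=1$ for some $j\in\mathcal C$, the same implication, applied backwards around the cycle, gives $\hat x_i\le\bar x_i$ on $\mathcal C$. It remains to exclude the case that $s_j<1$ for all $j\in\mathcal C$.

In that case, let $Y$ consist of $\mathcal C$ and its descendants. Let $J\subseteq Y$ consist of the cells reachable from $\mathcal C$ along paths on which every cell $j$ has $s_j<1$; in particular $\mathcal C\subseteq J$. Consider the box

$$x_i=\hat x_i\ \ (i\in J),\qquad0\le x_i\le\hat x_i\ \ (i\in Y\setminus J),\qquad x_i=x_i^*\ \ (i\notin Y).$$

We check that $F(d,\cdot)$ maps it into itself. The cells outside $Y$ remain at equilibrium. For $i\in Y\setminus J$ we have $F_i(d,x)\le G_i(\hat x)=\hat x_i$.

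For $i\in J$, the predecessor is in $J$, so the inflow is $g_i(\hat x_i)=\min(g_i(\hat x_i),w_i^S)$. The successors in $J$ keep their values of $s_j$. The other successors have $s_j=1$ at $\hat x$, and hence at $x$. By (4.6), $F_i(d,x)=\hat x_i$.

Brouwer's theorem yields a fixed point with $s_j<1$ on $\mathcal C$. It differs from $x^*$, contradicting (b). $\lhd$

**Example 4.3:** The freeway of [1, Example 4.5] has five cells, $g_i(\xi)=10-\xi$, $p_{i,i+1}=1$, and the single inflow $v_1=1$. Its demands are

$$f_i(\xi)=\min(0.5\xi,\ 3-0.1\xi)\ \ (i\le4),\qquad f_5(\xi)=\min(0.4\xi,\ 2-p(\xi-5)),$$

with $p\in[0,0.4)$. In [1], GES is verified numerically for $p\le0.247176$, and simulations suggest the threshold $0.25$.

Here (H1), (H2′), (H3) hold and $\bar x_i=9$. Conditions (4.3), (4.4) reduce to $f_5(9)=2-4p>1$. Therefore $x^*$ is GES if and only if $p<1/4$. The same conclusion holds for any number of upstream cells. $\lhd$

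**Example 4.4:** We show that (4.2) cannot be omitted from Theorem 4.1, even without cycles and disturbances. Take four cells with $a_i=5000$, $p_{1,2}=p_{2,4}=p_{3,4}=1$, $v_1=999.8$, $v_3=100$ and $v_2=v_4=0$. Let

$$g_1=g_2=g_3=5000-\xi,\qquad g_4=\min(1100,\ 5000-\xi),$$

$$f_1=f_3=f_4=\min(\xi,1100),\qquad f_2=\min\big(\xi,\ \varphi(5000-\xi)\big).$$

Here $\varphi$ interpolates linearly the five pairs $(g_2,f_2)$ in the table below and is constant outside $[993,1006]$.

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $g_2$ | 998 | 1006 | 1005 | 997 | 993 |
| $f_2$ | $1006\cdot\frac{100}{94}$ | $1005\cdot\frac{106}{95}$ | $997\cdot\frac{111}{103}$ | $993\cdot\frac{108}{107}$ | 998 |
| $x_3$ | 100 | 106 | 111 | 108 | 101 |
| $s_4$ | $\frac{94}{100}$ | $\frac{95}{106}$ | $\frac{103}{111}$ | $\frac{107}{108}$ | 1 |
| $q_2$ | 1006 | 1005 | 997 | 993 | 998 |

Ordered by increasing $g_2$, the values of $\varphi$ are approximately $998$, $1002.3$, $1070.2$, $1074.4$, $1121.4$. So $f_2$ is unimodal, with a capacity drop of about 11%.

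Assumptions (H1), (H2′), (H3) hold with $x^*=(999.8,\ 999.8,\ 100,\ 1099.8)'$. All four cells satisfy (4.3) and the inequality in (4.4). Only cell 2 violates (4.2).

The equilibrium is unique. At any equilibrium, conservation shows that the flow through cell $i$ is at most $f_i^*$. If $q_i=f_i(x_i)$ and $s_i<1$, then $f_i(x_i)=g_i(x_i)\le f_i^*$, which is impossible for these functions. This argument applies first to cell 4, then to cells 2 and 3, and finally to cell 1. Hence all $s_i=1$ and $f_i(x_i)=f_i^*\le g_i(x_i)$, and (4.3) gives $x=x^*$.

Nevertheless, the solution with $x(0)=(2000,\ 4002,\ 100,\ 1099)'$ has period 5. Along it, cell 1 always offers the flow $1100$ and cell 4 always has supply $1100$. Thus

$$g_2(t+1)=q_2(t),\qquad x_3(t+1)=(1-s_4(t))x_3(t)+100,\qquad s_4=\min\Big(1,\frac{1100}{f_2+x_3}\Big),$$

which is verified by the table. Over one period cell 1 discharges $4999=5v_1$ vehicles, and $x_4(5)=1099$. So $x(5)=x(0)$, and $x^*$ is not globally attractive.

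Persistent oscillations are known in kinematic wave models of diverge-merge networks [11]. The present network has no diverge, and its inflows are strictly feasible. $\lhd$

## 5. Concluding Remarks

Under spare supply and a no-overshoot condition, global exponential stability of the uncongested equilibrium follows from sector bounds and linear inequalities in the equilibrium flow shares. The share of external inflow is the optimal topology-independent bound on the drop parameter of a cell. Under the further assumptions of Section 4, when the drop is bounded in this way upstream of merges, a second equilibrium is the only obstruction to stability.

Three questions remain open:

- an exact criterion when a steep drop lies upstream of a merge, where periodic solutions must be taken into account;
- the extension to other junction rules;
- explicit gains with respect to time-varying inflows.
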